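# The Black-Box Complexity of Binary Ensemble Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble pruning searches for a small and accurate subset of $n$ trained classifiers. Many pruning methods, including PEP (Pareto Ensemble Pruning), proceed by evaluating the validation error of subsets, and their cost is measured by the number of evaluations. We ask how many evaluations the problem itself requires. We consider binary majority voting on $m$ validation examples, with a tie counted as half an error. For $t=\lfloor\log_2(m+1)\rfloor$ and $n\ge 3t$, we prove that finding a subset of minimum error takes $\binom nt$ evaluations, up to a factor polynomial in $m$. The lower bound holds for every randomized method that sees only the errors, and the matching algorithm determines the whole Pareto front. If the best subset makes at most $d$ mistakes, $O(m^2n^{\log_2(d+1)+2})$ evaluations suffice. Both upper bounds grow by only a factor $O(n)$ when errors can merely be compared. If a tie is charged any known amount other than one half, $nm$ evaluations suffice. All the bounds count evaluations, not the computation between them.

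## Introduction

A subset of a trained ensemble is cheaper to store and run than the full ensemble, and it can be more accurate (Zhou, Wu, and Tang 2002). Ensemble pruning looks for such a subset. Ordering-based methods grow it greedily (Margineantu and Dietterich 1997; Martínez-Muñoz, Hernández-Lobato, and Suárez 2009), while optimization-based methods use mathematical programming (Zhang, Burer, and Street 2006) or evolutionary search.

Qian, Yu, and Zhou (2015) treated error and size as two objectives and proposed PEP. They measured time by the number of evaluated subsets. They proved that PEP matches the greedy ordering within $O(n^4\log n)$ expected evaluations, that it sometimes does strictly better, and that a single-objective evolutionary algorithm can need exponentially many evaluations. When guided by the validation error, all three methods use the data only through the errors of subsets. The analysis compares them with one another, and leaves open what the best method of this kind could achieve.

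This is a question of black-box complexity (Droste, Jansen, and Wegener 2006), and to our knowledge it has not been asked for ensemble pruning. Computational hardness (Tamon and Xiang 2000) does not answer it, because NP-hard problems can have polynomial black-box complexity. The closest positive result concerns coverage, where an example counts as solved if *some* selected member solves it. A coverage function with $n$ sets and $m$ elements can be reconstructed from $O(nm)$ values (Chakrabarty and Huang 2012). Neoh et al. (2026) study coverage-type ensemble selection with queries to individual predictions. For linear objectives with known features, polynomially many comparisons suffice (Cohen-Addad et al. 2025). In majority voting the features are the unknown rows of the prediction matrix, and different rows can cancel each other.

This paper determines the black-box complexity for binary majority voting. Items 1–4 count a tie as half an error.

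1. **The general case.** For $t=\lfloor\log_2(m+1)\rfloor$ and $n\ge3t$, the complexity is $\binom nt$ up to a factor polynomial in $m$. It is thus $\Theta(n^t)$ for each fixed $m$, and $n^{(1+o(1))\log_2m}$ when $m=n^{\Theta(1)}$. The upper bound is attained by a new approach, IEP (Interpolating Ensemble Pruning).
2. **Accurate ensembles.** If some subset makes at most $d$ mistakes, the exponent is at most $\lfloor\log_2(d+1)\rfloor+2$. For $m\ge 2d+1$ this is within one of the best possible. If a perfect subset exists, $O(m^2n^2)$ evaluations suffice.
3. **Approximation.** For fixed $\varepsilon$, large $m$ and $n\ge(\log_2m)^2$, reaching an error below $1/2-\varepsilon$ can take $n^{\Omega(\log m)}$ evaluations even though error $\varepsilon$ is attainable.
4. **Comparisons.** Methods that only compare errors, as PEP does, can meet the upper bounds with an extra factor $O(n)$.
5. **Ties.** If a tie costs any known amount other than one half, $nm$ evaluations suffice.

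Several tools come from earlier work. Isolating a point by logarithmically many coordinates is the argument behind null designs (Frankl and Pach 1983) and partial identification (Wigderson and Yehudayoff 2016). A similar quasi-polynomial count arises in interpolating sparse polynomials over GF(2) (Roth and Benedek 1991). Lemma 2 is the standard-monomial construction (see Anstee, Rónyai, and Sali 2002). Refining a partition one coordinate at a time follows Chakrabarty and Huang (2012). Theorem 3 uses the dual polynomial method (see Bun and Thaler 2022), and the last step of Theorem 4 is the subspace learning of Cohen-Addad et al. (2025).

The following sections give the IEP approach, the analysis, and the conclusion.

## The IEP Approach

Let $\{(\boldsymbol x_j,y_j)\}_{j=1}^m$ be a validation set with labels in $\{\pm1\}$, and let $h_1,\dots,h_n$ be the classifiers. The *pattern* of example $j$ is the vector $a^j\in\{\pm1\}^n$ with $a^j_i=y_jh_i(\boldsymbol x_j)$. An *instance* is any list of $m$ patterns.

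For a nonempty $S\subseteq[n]$, write $a(S)=\sum_{i\in S}a_i$. The validation error of $S$ is
$$f(S)=\frac1m\sum_{j=1}^m\varphi\big(a^j(S)\big),$$
where $\varphi(u)$ equals $1$, $\theta$ or $0$ according to whether $u<0$, $u=0$ or $u>0$. The empty set is not a feasible ensemble.

Unless stated otherwise, $\theta=1/2$. This is the expected error of a coin flip, and it is the convention in the proofs of Qian, Yu, and Zhou (2015). It is then equivalent to maximize
$$F(S)=m\big(1-2f(S)\big)=\sum_{j=1}^m\operatorname{sgn}a^j(S).$$

**Definition 1** (Black-Box Complexity). *Let $\mathcal I(n,m,d)$ be the class of instances with $m\cdot\min_Sf(S)\le d$. A black-box algorithm knows $n,m,d$ and accesses the instance only by adaptively evaluating $f$. The complexity $Q(n,m,d)$ is the least number of evaluations with which a randomized black-box algorithm outputs a minimizer of $f$ with probability at least $1/2$ on every instance in $\mathcal I(n,m,d)$.*

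Taking $d=m$ places no restriction on the instance. Methods that inspect predictions on individual examples are outside this model.

Opposite patterns cancel in $F$, so the patterns themselves cannot be recovered. IEP recovers their *signed counts* instead. Let $N=\{2,\dots,n\}$ and $\Omega=\{p\in\{\pm1\}^n: p_1=1\}$. For $p\in\Omega$, define
$$\nu(p)=|\{j:a^j=p\}|-|\{j:a^j=-p\}|.$$
Then $\nu$ is nonzero on at most $m$ points, and
$$F(S)=\sum_{p\in\Omega}\nu(p)\operatorname{sgn}p(S).\tag{1}$$

Write $\chi_R(p)=\prod_{i\in R}p_i$. The *moments* of a function $g:\Omega\to\mathbb R$ are $\hat g(R)=\sum_pg(p)\chi_R(p)$ for $R\subseteq N$. Set
$$\ell=\min\big\{\lfloor\log_2(m+1)\rfloor,\ \lfloor\log_2(d+1)\rfloor+2\big\},\qquad B=\sum_{i=0}^{\ell}\binom{n-1}{i}\le n^\ell .$$

IEP groups the points of $\Omega$ by their values on a set $I\subseteq N$. For $q\in\{\pm1\}^I$, let $\nu_q$ equal $\nu$ on $\{p:p|_I=q\}$ and zero elsewhere. The *signature* of this group is
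$$V_q=\big(\hat\nu_q(R)\big)_{R\subseteq N,\ |R|\le\ell}.$$
A coordinate $i\in N$ is *quiet* for $q$ if there is a sign $z_i$ such that $V_q(R\cup\{i\})=z_iV_q(R)$ for all $R\subseteq N\setminus\{i\}$ with $|R|<\ell$. Any coordinate that is constant on the support of $\nu_q$ is quiet. IEP splits the groups until all coordinates are quiet.

**Algorithm 1** (IEP). *Input: $n,m,d$ and access to $f$.*

1. *Let $I=\emptyset$, and let $P$ contain only the empty vector.*
2. ***Repeat***
3. &emsp;*$(V_q)_{q\in P}=\mathrm{Probe}(I,P)$.*
4. &emsp;*Delete from $P$ every $q$ with $V_q=0$.*
5. &emsp;***If*** *some $i\in N$ is not quiet for some $q\in P$, add $i$ to $I$ and extend every vector in $P$ by both signs at $i$.*
6. &emsp;***Otherwise*** *leave the loop.*
7. *For each $q\in P$, let $z^q\in\Omega$ consist of the signs $z_i$ that witness quietness.*
8. ***Output*** *$\sum_{q\in P}V_q(\emptyset)\,\delta_{z^q}$, where $\delta_z$ is the indicator function of the point $z$.*

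**Algorithm 2** (Probe Subroutine). *Input: $I\subseteq N$ and a nonempty $P\subseteq\{\pm1\}^I$.*

1. *Compute the family $\Delta$ that Lemma 2 gives for $P$.*
2. *Evaluate all nonempty sets $A\cup R$ and $A\cup R\cup\{1\}$ with $A\in\Delta$, $R\subseteq N$ and $|R|\le\ell$.*
3. *Compute $\hat\nu(A\triangle R)$ for all these $A$ and $R$, using Lemma 1.*
4. *For each $R$, solve the equations $\sum_{q\in P}\chi_A(q)V_q(R)=\hat\nu(A\triangle R)$, $A\in\Delta$.*
5. ***Output*** *$(V_q)_{q\in P}$.*

Once $\nu$ is known, Eq. 1 gives the error of every subset. The Pareto front of error and size then follows without further evaluations, although we claim no efficient way to compute it.

## Theoretical Analysis

We first bound the cost of IEP and prove a matching lower bound. We then consider approximation, comparisons, and other treatments of ties.

### IEP Can Recover the Whole Pareto Front

**Theorem 1.** *On every instance in $\mathcal I(n,m,d)$, IEP outputs $\nu$ after at most $4m^2B$ evaluations.*

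The proof has three ingredients. Errors of subsets reveal moments (Lemma 1). Few moments are needed to separate the groups (Lemma 2). Finally, cancellation inside a group cannot hide it from its signature (Lemma 3).

We will use the identity
$$\sum_{u=r}^k(-1)^u\binom ku=(-1)^r\binom{k-1}{r-1}\qquad(1\le r\le k).\tag{2}$$

**Lemma 1.** *For any $\theta$, there are constants $c_{k,r}$ such that*
$$\varphi(a(S))=\sum_{R\subseteq S}c_{|S|,|R|}\,\chi_R(a),$$
*and $c_{k,k}=0$ if and only if $k$ is even and $\theta=1/2$. When $\theta=1/2$, each $\hat\nu(R)$ is a fixed linear combination of the values $F(S)$ with $\emptyset\ne S\subseteq R\cup\{1\}$.*

*Proof.* The expansion is the multilinear representation of a symmetric function on $\{\pm1\}^S$. Its top coefficient satisfies
$$2^kc_{k,k}=\sum_{u=0}^k(-1)^u\binom ku\varphi(k-2u).$$
By Eq. 2, this is $(-1)^r\binom{k-1}{r-1}$ for $k=2r-1$. For $k=2r$, it is
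$$(-1)^{r+1}\binom{k-1}{r}+\theta(-1)^r\binom kr=(-1)^r\Big(\theta-\frac12\Big)\binom kr .$$

Now let $\theta=1/2$, and put $M(R)=\sum_j\chi_R(a^j)$. Since $1-2\varphi=\operatorname{sgn}$ is an odd function,
$$F(S)=-2\sum_{R\subseteq S,\ |R|\text{ odd}}c_{|S|,|R|}M(R).$$
On sets of odd size this system is triangular with nonzero diagonal. Hence, for odd $|S|$, $M(S)$ is a fixed linear combination of the values of $F$ on subsets of $S$. For $R\subseteq N$, exactly one of $R$ and $R\cup\{1\}$ has odd size, and $M$ of that set equals $\hat\nu(R)$. □

**Lemma 2.** *For every nonempty $P\subseteq\{\pm1\}^I$ there is a family $\Delta$ of $|P|$ subsets of $I$, closed under taking subsets, such that the matrix $(\chi_A(q))_{A\in\Delta,\,q\in P}$ is invertible.*

*Proof.* Order the subsets of $I$ by $v(A)=\sum_{i\in A}2^i$. Keep $A$ if $\chi_A$, as a function on $P$, is not in the span of the earlier ones. The functions $\chi_A$ span $\mathbb R^P$, so the kept ones form a basis.

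Suppose that $A$ is discarded and $A\subseteq A'$. Multiply the relation for $\chi_A$ by $\chi_{A'\setminus A}$. This expresses $\chi_{A'}$ through functions $\chi_{C\triangle(A'\setminus A)}$ with $v(C)<v(A)$. Since $v(C\triangle(A'\setminus A))\le v(C)+v(A'\setminus A)<v(A')$, the set $A'$ is also discarded. □

**Lemma 3.** *Consider an instance in $\mathcal I(n,m,d)$. Let $g:\Omega\to\mathbb R$ be nonzero, with $g(p)\in\{0,\nu(p)\}$ at all points except at most one. Then $\hat g(R)\neq0$ for some $|R|\le\ell$.*

*Proof.* It suffices to find a polynomial $\pi$ of degree at most $\ell$ with $\sum_pg(p)\pi(p)\ne0$. The indicator of a subcube obtained by fixing $k$ coordinates has degree $k$. We treat the two possible values of $\ell$ separately.

Suppose $\ell=\lfloor\log_2(m+1)\rfloor$. The support of $g$ has at most $m+1<2^{\ell+1}$ points. Start from $\Omega$. While the current subcube contains two support points, split it on a coordinate where they differ, and keep a half with at most half of its support points. After at most $\ell$ splits exactly one support point remains. Take $\pi$ to be the indicator of this subcube.

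Suppose $\ell=\lfloor\log_2(d+1)\rfloor+2$. If $|S|$ is even, $f(S)$ is the average of $f(S\setminus\{i\})$ over $i\in S$. Indeed, a removal preserves the sign of a nonzero margin, and it turns a zero margin into $+1$ and $-1$ equally often. Thus $f$ has a minimizer $S^*$ of odd size, and $L(p)=p(S^*)$ has degree at most one and never vanishes on $\Omega$.

If $L(p)\nu(p)<0$, then the pattern $\operatorname{sgn}(\nu(p))\,p$ occurs in the instance and $S^*$ misclassifies it. Distinct points $p$ give distinct examples. Therefore $Lg$ is negative on at most $d+1<2^{\ell-1}$ points.

Start again from $\Omega$. While $Lg$ takes both signs on the current subcube, split it on a coordinate that separates a positive point from a negative one. Keep a half with at most half of the negative points. Both halves contain a support point, so the support never becomes empty. After at most $\ell-1$ splits, $Lg$ is nonzero somewhere on the subcube and takes only one sign there. Take $\pi$ to be $L$ times the indicator of this subcube. □

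**Lemma 4.** *Consider an instance in $\mathcal I(n,m,d)$, and suppose $P$ contains $p|_I$ for every $p$ with $\nu(p)\neq0$. Then $\mathrm{Probe}(I,P)$ returns the signatures using at most $2|P|B$ evaluations. The evaluated sets, and the linear map from their $F$-values to the signatures, do not depend on the instance. Moreover, $V_q=0$ if and only if $\nu_q=0$.*

*Proof.* Step 2 evaluates at most $2|P|B$ sets. Since $\Delta$ is closed under subsets, they include every nonempty subset of $(A\triangle R)\cup\{1\}$. Lemma 1 therefore justifies step 3. The true signatures satisfy the equations in step 4, because $\nu=\sum_{q\in P}\nu_q$ and $\chi_A\chi_R=\chi_{A\triangle R}$. The solution is unique by Lemma 2. The last claim is Lemma 3 with $g=\nu_q$. □

**Proof of Theorem 1.** By induction and Lemma 4, after step 4 the set $P$ consists of exactly those $q$ with $\nu_q\ne0$. In particular, $|P|\le m$ at that point. A coordinate chosen in step 5 is not constant on the support of some $\nu_q$, so adding it increases the number of nonzero groups. There are thus at most $m$ probes. Each has $|P|\le2m$ and uses at most $4mB$ evaluations.

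When the loop ends, all coordinates are quiet for every $q\in P$. Induction on $|R|$ gives $V_q(R)=V_q(\emptyset)\chi_R(z^q)$ for $|R|\le\ell$. Hence all moments of $\nu_q-V_q(\emptyset)\delta_{z^q}$ of order at most $\ell$ vanish. By Lemma 3 this function is zero. Summing over $q$ shows that the output is $\nu$. □

IEP does not need to be told $d$. One can try $d=0,2,6,14,\dots$, aborting any run that exceeds its budget. After each run, evaluate the best subset of the reconstructed objective, and stop if it makes at most $d$ mistakes. This certifies the assumption of that run, and it costs only a further factor $O(\log(m+1))$.

### No Black-Box Method Can Do Much Better

We now hide a set of $t$ classifiers in an otherwise constant objective, using only $2^t-1$ examples. For $U\subseteq[n]$, let $b^U$ be the pattern that is $-1$ on $U$ and $+1$ elsewhere.

**Situation 1.** *Let $t\ge1$, $n\ge2t$ and $m\ge2^t-1$, and let $T\subseteq[n]$ have size $t$. Let $2r-1$ be the odd member of $\{t,t+1\}$, and put $\tau=(-1)^{r+1}$. For each nonempty $U\subseteq T$ there is one example with pattern $\tau(-1)^{|U|}b^U$. Every classifier is correct on the remaining $m-2^t+1$ examples.*

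**Theorem 2.** *The instances in Situation 1 belong to $\mathcal I(n,m,2^{t-1}-1)$. If $T$ is uniformly random, any black-box algorithm that makes at most $E$ evaluations outputs a minimizer with probability at most*
$$(E+1)\binom{2t}{t}\Big/\binom nt.$$

*Proof.* For nonempty $S$ we have $F(S)=K+G(S)$, where $K=m-2^t+1-\tau$ and
$$G(S)=\tau\sum_{U\subseteq T}(-1)^{|U|}\operatorname{sgn}\big(|S|-2|S\cap U|\big).$$
If some $i\in T$ is missing from $S$, the terms for $U$ and $U\triangle\{i\}$ cancel. If $|S|>2t$, every sgn equals $1$ and the sum again vanishes. Call $S$ a *hit* if $T\subseteq S$ and $|S|\le2t$. Then $F(S)=K$ unless $S$ is a hit.

Take $S\supseteq T$ of size $2r-1$. Since $r\le t$, Eq. 2 gives
$$G(S)=-2\tau\sum_{u=r}^t(-1)^u\binom tu=2\binom{t-1}{r-1}\ge2.$$
Thus every minimizer of $f$ is a hit. This $S$ has no ties, and it misclassifies $(2^t-G(S))/2\le2^{t-1}-1$ of the $2^t$ patterns that appear in $G$. This proves the first claim.

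Fix the random bits of the algorithm, and answer every evaluation as if $F=K$. Including the output, this produces at most $E+1$ sets, none depending on $T$. If none is a hit, the real run is identical and fails. Each set is a hit for at most $\binom{2t}t$ choices of $T$. A union bound, averaged over the random bits, completes the proof. □

**Corollary 1.** *For $t=\lfloor\log_2(m+1)\rfloor$ and $n\ge3t$,*
$$\frac{1}{2(m+1)^2}\binom nt-1\ \le\ Q(n,m,m)\ \le\ 8m^2\binom nt .$$
*For fixed $m$ and $d$ with $m\ge2d+1$, $Q(n,m,d)$ is $\Omega(n^{\lfloor\log_2(d+1)\rfloor+1})$ and $O(n^{\lfloor\log_2(d+1)\rfloor+2})$.*

*Proof.* For $d=m$ we have $\ell=t$, and $n\ge3t$ gives $B\le2\binom nt$. Also $\binom{2t}t\le4^t\le(m+1)^2$. Theorems 1 and 2 now give the first claim. For the second, use Theorem 1, and Theorem 2 with $t=\lfloor\log_2(d+1)\rfloor+1$. This choice satisfies $2^{t-1}-1\le d$ and $2^t-1\le2d+1\le m$. □

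Two special cases relate to the analysis of PEP.

- For fixed $m$, a budget of $O(n^4\log n)$ evaluations is enough for some algorithm to guarantee optimality if and only if $m\le30$.
- For $t=2$, the two members of $T$ and any third classifier err on three different examples, so their vote is perfect. Such a triple also underlies the separation of PEP from ordering methods. It shows here that $Q(n,m,0)=\Theta(n^2)$ for every fixed $m\ge3$.

Qian, Yu, and Zhou (2015) suggested adding diversity information to PEP. Let $\mathrm{diff}(h_i,h_{i'})$ be the fraction of examples on which the two classifiers disagree. On larger validation sets, these values do not remove the lower bound.

**Corollary 2.** *Suppose $n\ge2t$, $2^t\ge4n$ and $m\ge(tn+1)2^t$. There is a distribution of instances on which the probability bound of Theorem 2 holds even if all values $\mathrm{diff}(h_i,h_{i'})$ are given for free.*

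*Proof.* Use all $2^t$ patterns $\tau(-1)^{|U|}b^U$, including the one for $U=\emptyset$. For $i\ne i'$, they contribute $0$ to $\sum_ja^j_ia^j_{i'}$ if $\{i,i'\}$ meets $T$, and $2^t$ otherwise.

Let $Z$ be the power of two in $[n,2n)$. Take $n$ columns of a Hadamard matrix of order $Z$, and overwrite column $i'$ with column $i$. Its rows and their negatives form $2Z$ patterns. They add $0$ to $F$, add $2Z$ to the sum for $\{i,i'\}$, and add $0$ to the sum for every other pair.

Include $2^t/(2Z)$ copies of this block for each of the at most $tn$ pairs that meet $T$. Fill up with examples on which every classifier is correct. All pairwise differences are now independent of $T$, and $F$ is still $G$ plus a constant independent of $T$. The proof of Theorem 2 applies. □

For example, when $m=n^3$ the lower bound remains $n^{\Omega(\log n)}$.

### Approximation Cannot Avoid the Cost

In Situation 1 the hidden set improves the error only moderately. The next theorem hides almost all of the attainable accuracy.

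**Theorem 3.** *For every $\varepsilon\in(0,1/4)$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $n\ge(\log_2m)^2$. For every black-box algorithm that makes at most $n^{c\log_2m}$ evaluations, there is an instance with $\min_Sf(S)\le\varepsilon$ on which its output has error at least $1/2-\varepsilon$ with probability at least $0.99$.*

The idea is to replace the signs $(-1)^{|U|}$ by integer weights that still cancel on small sets, but agree almost entirely with the majority of $T$. We use the following form of the lower bound on the approximate degree of majority.

**Lemma 5** (Paturi 1992). *There is $c_0>0$ such that, for every odd $k$, any real polynomial $\pi$ with $|\pi(u)-\operatorname{sgn}(k-2u)|\le1/3$ for $u=0,\dots,k$ has degree at least $c_0k$.*

**Proof of Theorem 3.** Let $k$ be the largest odd integer with $9^k\le m$. Fix a polynomial, depending only on $\varepsilon$, that is within $1/3$ of $\operatorname{sgn}$ on $[-2,-\varepsilon]\cup[\varepsilon,2]$. Composing with it and applying Lemma 5 gives a constant $\gamma=\gamma(\varepsilon)\in(0,1]$ with this property: no polynomial of degree below $t=\lceil\gamma k\rceil$ approximates $\operatorname{sgn}(k-2u)$ within $1-\varepsilon$ on $\{0,\dots,k\}$.

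By linear programming duality, there is $\psi:\{0,\dots,k\}\to\mathbb R$, orthogonal to all polynomials of degree below $t$, such that
$$\|\psi\|_1=1,\qquad\sum_u\psi(u)\operatorname{sgn}(k-2u)>1-\varepsilon .$$

We next turn $\psi$ into integer weights. The functions
$$\psi_i(u)=(-1)^u\binom ku\binom ui,\qquad 0\le i\le k-t,$$
are linearly independent. They are orthogonal to all polynomials of degree below $t$, since the $k$-th finite difference annihilates polynomials of degree below $k$. By a dimension count they span this orthogonal complement.

Write $(m-\sqrt m)\psi=\sum_i\beta_i\psi_i$. Round each $\beta_i$ to a nearest integer $\beta_i'$, and put $\psi'=\sum_i\beta'_i\psi_i$. Then
$$\|\psi'-(m-\sqrt m)\psi\|_1\le\sum_u\binom ku2^u=3^k\le\sqrt m .$$
Consequently, $K=m-\|\psi'\|_1$ is an integer in $[0,2\sqrt m]$.

Choose $T\subseteq[n]$ of size $k$ uniformly at random. For $U\subseteq T$, define the integer
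$$w(U)=(-1)^{|U|}\sum_{i=0}^{k-t}\beta_i'\binom{|U|}{i}.$$
Include $|w(U)|$ examples with pattern $\operatorname{sgn}(w(U))\,b^U$, and $K$ examples on which every classifier is correct. There are exactly $m$ examples, and
$$F(S)=K+\sum_{U\subseteq T}w(U)\operatorname{sgn}b^U(S).$$
For large $m$ we get $F(T)\ge(1-\varepsilon)(m-\sqrt m)-\sqrt m\ge(1-2\varepsilon)m$, and so $f(T)\le\varepsilon$.

Suppose that $|S\cap T|<t$ or $|S|>2k$. Then $\operatorname{sgn}b^U(S)$ depends on fewer than $t$ of the $k$ indicator bits of $U$. Each summand is therefore $(-1)^{|U|}$ times the value of one polynomial of degree below $k$ in these bits, and the sum vanishes. Hence $F(S)=K$, and $f(S)\ge1/2-1/\sqrt m\ge1/2-\varepsilon$ for large $m$.

For a fixed $S$ with $|S|\le2k$, using $k\le\sqrt n$, we have for large $m$
$$\Pr\big(|S\cap T|\ge t\big)\le\binom{2k}t\Big(\frac kn\Big)^t\le\Big(\frac{2ek}{\gamma n}\Big)^t\le n^{-t/3}.$$
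As in Theorem 2, compare the real run with the run in which every answer is $F=K$. An algorithm with at most $n^{t/4}$ evaluations outputs a set with $F\neq K$ with probability at most $2n^{-t/12}\le0.01$. This bound holds on average over $T$, and thus for some $T$. Since $k\ge\frac14\log_2m$ for large $m$, we can take $c=\gamma/16$. □

### Comparisons Can Replace Values

PEP, the greedy ordering and the single-objective evolutionary algorithm use errors only in comparisons. An algorithm is *ranking-based* (Doerr and Winzen 2014) if an evaluation tells it only whether the new value is below, equal to, or above each earlier value. Our lower bounds apply to such algorithms as a special case. The upper bound changes little.

**Theorem 4.** *There is a deterministic ranking-based algorithm that, on every instance in $\mathcal I(n,m,d)$, sorts all nonempty subsets by error using at most $12nm^2B$ evaluations. In particular, it finds a subset for every point of the Pareto front.*

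The proof uses the fact that $F$ takes at most $2m+1$ values. Exponentially many instances may agree with the comparisons, but their signatures lie in a common space of small dimension.

*Proof.* Call an instance in $\mathcal I(n,m,d)$ a *candidate* if it agrees with all comparisons made so far. The true instance is always a candidate. For $i=1,\dots,n$, let $I_i=\{2,\dots,i\}$. We construct $P_i\subseteq\{\pm1\}^{I_i}$ of size at most $m(2m+1)$ that contains the projection of the support of $\nu$ for every current candidate. Initially $P_1$ contains only the empty vector. If some $P_i$ is empty, then $F=0$ everywhere and we are done.

Given $P_i$, put $P=P_i\times\{\pm1\}$ and evaluate the sets used by $\mathrm{Probe}(I_{i+1},P)$. The comparisons divide these sets into at most $2m+1$ classes of equal value. For every remaining candidate, the vector of $F$-values is constant on each class. These vectors thus lie in one space of dimension at most $2m+1$. By Lemma 4, so do the arrays $(V_q)_{q\in P}$ of the candidates.

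Choose at most $2m+1$ candidates whose arrays span those of all candidates. Let $P_{i+1}$ consist of the $q$ for which $V_q\ne0$ in at least one chosen candidate. Each contributes at most $m$ vectors. For $q\notin P_{i+1}$, every candidate has $V_q=0$, and hence $\nu_q=0$ by Lemma 4. This maintains the invariant, at a cost of at most $4m(2m+1)B\le12m^2B$ evaluations per step.

Finally, identify $P_n$ with a subset of $\Omega$. It contains the support of the true $\nu$. Thus $F(S)=\langle\nu,\Phi(S)\rangle$ for the known vector $\Phi(S)=(\operatorname{sgn}p(S))_{p\in P_n}$. Let $W$ be the span of the differences $\Phi(S)-\Phi(S')$ over evaluated pairs with equal values. Then $W$ is orthogonal to $\nu$.

While some nonempty $S$ has $\Phi(S)-\Phi(S')\notin W$ for every evaluated $S'$, evaluate it. Each such evaluation finds a new value or increases $\dim W$, so there are at most $(2m+1)+m(2m+1)\le6m^2$ of them. At the end, every subset is known to have the same value as some evaluated subset. The total cost is at most $12(n-1)m^2B+6m^2\le12nm^2B$. □

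This algorithm enumerates candidates and subsets, so only its number of evaluations is small.

### Unequal Treatment of Ties Can Remove the Cost

The lower bounds depend on cancellation between opposite patterns, which requires $\theta=1/2$. For any other value, such as counting every tie as an error, the complexity is polynomial.

**Theorem 5.** *Suppose $\theta\ne1/2$ is known. A deterministic black-box algorithm recovers the multiset of all $m$ patterns using at most $nm$ evaluations, each on at most $\log_2m+1$ classifiers.*

*Proof.* Suppose we know the multiset of patterns restricted to $[i]$, as we do for $i=0$. Let $P$ be the set of its distinct members, and take $\Delta$ from Lemma 2. Since $\Delta$ is closed under subsets and has at most $m$ members, each member has size at most $\log_2m$. Evaluate $A\cup\{i+1\}$ for every $A\in\Delta$.

With $M(R)=\sum_j\chi_R(a^j)$, Lemma 1 gives
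$$m\,f(A\cup\{i+1\})=\sum_{R\subseteq A\cup\{i+1\}}c_{|A|+1,|R|}\,M(R).$$
The top coefficient is nonzero because $\theta\ne1/2$, and the terms with $R\subseteq[i]$ are known. Induction on $|A|$ therefore gives $M(A\cup\{i+1\})$ for all $A\in\Delta$.

For $q\in P$, let $g(q)$ be the sum of $a^j_{i+1}$ over the examples that restrict to $q$. Then
$$\sum_{q\in P}\chi_A(q)g(q)=M(A\cup\{i+1\})\qquad(A\in\Delta),$$
which determines $g$ by Lemma 2. Together with the known multiplicity of $q$, this tells us how many of its examples have each sign at $i+1$. Each of the $n$ steps uses at most $m$ evaluations. □

Breaking ties toward a fixed *label* does not have this effect. If every pattern appears once with each label, that rule gives exactly the objective with $\theta=1/2$. Our lower bounds therefore hold for it with twice as many examples.

## Conclusion

Earlier analyses compared particular pruning methods by their numbers of evaluations. We have determined how many evaluations binary majority-vote pruning itself requires. With ties counted as half an error, the exponent of $n$ is exactly $\lfloor\log_2(m+1)\rfloor$ for each fixed $m$. When an accurate subset exists, the exponent depends on its number of mistakes rather than on the size of the validation set. With any other known cost for ties, $nm$ evaluations suffice.

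Several questions remain. The lower bounds carry over to multiclass voting, but we do not know whether a quasi-polynomial upper bound does. For general $d$, our upper and lower exponents can differ by one. IEP also relies on exact values and has not been tested experimentally, so its behavior under rounded or noisy errors is open.
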